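# The optimal rate of convergence to sharp minima under persistent noise in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient method reaches a sharp minimum in finitely many steps, even under persistent noise, when the nonsmooth part of the objective is handled by its proximal operator. When that part is available only through an oracle, the known general guarantees are linear. We determine the optimal rate in this second situation, including the leading constant. In dimension $n$, with noise level $\delta$ relative to the sharpness modulus, the number of oracle calls that randomized methods need to come within distance $\varepsilon$ of a set of weak sharp minima is

$$(1+o(1))\,\frac{(n+1)\ln(1/\varepsilon)}{-\ln\big(\delta+1/\ln(1/\varepsilon)\big)}\qquad(\varepsilon,\delta\to0).$$

In particular, linear convergence is not optimal in any fixed dimension: without noise, the minimax error after $T$ calls is $T^{-(1+o(1))T/(n+1)}$. Only convexity, Lipschitz continuity and sharpness are assumed.

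*Keywords:* Sharp minima, Inexact oracles, Superlinear convergence, Oracle complexity

## 1. Introduction

We study the composite problem

$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x),\tag{1}$$

in which $h$ is a known proper closed convex function, while $f$ is convex, $M$-Lipschitz and accessible only through an oracle. The optimal set $X^*$ is assumed to consist of weak sharp minima [3]:

$$F(x)-F^*\ge\sigma_F\,\mathrm{dist}_{X^*}(x)\qquad\forall x\in\mathbf R^n,\tag{2}$$

where $0<\sigma_F<M$. A point $x^0$ with $\mathrm{dist}_{X^*}(x^0)\le R$ is given.

Two behaviours are associated with (2). Subgradient methods converge linearly [7, 15], and keep doing so under small persistent errors [10, 14]. Proximal methods terminate finitely [3, 6]. Pătraşcu [12] showed that, for smooth $f$, finite termination also survives persistent gradient errors; see [13] for the proximal point method. These results leave open how much of finite termination remains when the kink belongs to $f$, and how the best rate then depends on the noise. We answer both questions in every fixed dimension.

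At a point $x$, the oracle returns a value $\tilde f(x)=f(x)+e(x)$ and a vector $g(x)$ such that

$$\mathrm{dist}_{\partial f(x)}(g(x))\le\delta,\qquad |e(x)-e(y)|\le\delta\|x-y\|\quad\forall x\in\mathbf R^n,\ y\in X^*.\tag{3}$$

The first condition is the noise model of [10, 12, 14]. The second is its counterpart for values. It covers any $\delta$-Lipschitz perturbation of the objective, and any error bounded by $\delta\,\mathrm{dist}_{X^*}(x)$.

Let $T^*(\varepsilon,\delta)$ be the least number of calls with which some randomized method finds, on every instance and with probability at least $2/3$, a point within distance $\varepsilon$ of $X^*$. The method knows $M,\sigma_F,R,\delta$, but not $F^*$. Put

$$\Lambda=\ln\frac R\varepsilon,\qquad \omega=\frac{\delta}{\sigma_F}+\frac1\Lambda,\qquad L=\ln\frac1\omega .$$

Our main result (Corollary 8) is that, for fixed $n$ and $M/\sigma_F$,

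$$T^*(\varepsilon,\delta)=\Big(1+\mathcal O(L^{-1/2})\Big)\frac{(n+1)\Lambda}{L}\qquad(\omega\to0).\tag{4}$$

Without sharpness, the complexity has order $n\ln(1/\varepsilon)$ [2, 11]. With sharpness, linear convergence is optimal if the dimension may grow with the number of calls [18].

The earlier superlinear results known to us concern one variable [8] or require extra structure, as $\mathcal{VU}$-methods do [9]. The closest is due to Charisopoulos and Davis [4]. They obtain local superlinear convergence for sharp functions with known optimal value, under a semismoothness condition of order greater than one. General sharp convex functions do not satisfy this condition, whereas (4) is global and uniform over the whole class.

We borrow from [4] the idea of treating tangent planes as equations. We also use the principle that a bounded monotone quantity is nearly constant on most scales. It underlies quantitative differentiation [5] and, in one variable, the analysis of the discrete Newton method [16].

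**Notations and preliminaries.** The Euclidean norm is $\|\cdot\|$, and $B(c,r)$ is a closed Euclidean ball. After rescaling, we take $\sigma_F=R=1$, $x^0=0$ and $M>1$. The letter $C$ denotes constants that depend only on $n$ and $M$.

For the upper bound, $h$ can be absorbed into $f$. Let $\bar h(x)=\inf_y\{h(y)+(M+1)\|x-y\|\}$. Then

$$F^*+\mathrm{dist}_{X^*}(x)\le\inf_y\{F(y)+\|x-y\|\}\le f(x)+\bar h(x)\le F(x).$$

Thus $f+\bar h$ is convex and $(2M+1)$-Lipschitz, has optimal set $X^*$, and satisfies (2). Evaluating $\bar h$ and its subgradients costs no oracle calls. Renaming $M$, we assume in Section 2 that $F$ is $M$-Lipschitz and has an oracle $(\tilde F,g)$ satisfying (3).

For $\bar x\in X^*$ and $\tau,b>0$, define

$$\psi_\tau(u)=\frac{F(\bar x+\tau u)-F^*}{\tau},\qquad S_{\tau,b}(u)=\psi_\tau(u)+\psi_\tau(-u)+b\|u\|.$$

Both functions are convex in $u$ and nondecreasing in $\tau$, and $0\le\psi_\tau(u)\le M\|u\|$.

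Given $v\in\partial F(x)$, the linearization error at $y\in X^*$ is $E(x;y)=F^*-F(x)-\langle v,y-x\rangle$. It is nonnegative and affine in $y$. Since $\langle v,x-\bar x\rangle\le F(2x-\bar x)-F(x)$,

$$0\le E(\bar x+\tau u;\bar x)\le2\tau\big(\psi_{2\tau}(u)-\psi_\tau(u)\big).\tag{5}$$

If $\|c-\bar x\|\le6r$, then by (3), with $\delta\le1$, the computable quotient $\hat\psi_\tau(u)=(\tilde F(c+\tau u)-\tilde F(c))/\tau$ satisfies

$$|\hat\psi_\tau(u)-\psi_\tau(u)|\le 24Mr/\tau+\delta\|u\|.\tag{6}$$

Finally, let $Y\subset\mathbf R^n$ be nonempty, compact and convex, with centroid $y^\circ$ in its affine hull. A classical theorem of Minkowski states that $y^\circ-(y-y^\circ)/n\in Y$ for all $y\in Y$; see [17]. Hence every affine function $a$ that is nonnegative on $Y$ satisfies

$$\max_Y a\le(n+1)\,a(y^\circ).\tag{7}$$

## 2. Inexact Tangent Intersection Method

If the graph of $F$ were a cone, all tangent planes would pass through its apex, and $n+1$ well-chosen planes would locate a minimizer. The method acts as if this were true and occasionally checks the outcome. Monotonicity of $\psi_\tau$ will show that the check seldom fails.

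The method has a parameter $\eta$, the relative accuracy expected from a tangent plane. We write $m=\ln(1/\eta)$. Throughout this section, **$\eta$ and $\delta/\eta$ are smaller than a suitable constant depending on $n$ and $M$.** We first construct two safeguards.

**Lemma 1.** *There are routines Test$(c,r)$ and Halve$(c,r)$, each making at most $C$ calls, such that:*

*(i) Test accepts if $F(c)-F^*\le r/(64M)$, and rejects if $\mathrm{dist}_{X^*}(c)>r$.*

*(ii) If $\mathrm{dist}_{X^*}(c)\le r$, then Halve returns $c^+\in B(c,r)$ with $\mathrm{dist}_{X^*}(c^+)\le r/2$.*

*Proof.* Let $r'=r/(8M)$. Test calls the oracle at $c+r'p$, for $p$ in a $1/(8M)$-net of the unit sphere. It rejects exactly when some unit vector $d$ has $\langle g,d\rangle\ge1/2$ for all returned vectors $g$. Below, $v\in\partial F(c+r'p)$.

Suppose $\mathrm{dist}_{X^*}(c)>r$, and let $y$ be the projection of $c$ onto $X^*$. Convexity and (2) give

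$$\langle v,c-y\rangle\ge\mathrm{dist}_{X^*}(c+r'p)-Mr'\ge\tfrac34\|c-y\|,$$

so Test rejects. Suppose instead that $F(c)-F^*\le r'/8$. Then $\langle v,p\rangle\ge-1/8$. For any unit $d$, a net point with $\|p+d\|\le1/(8M)$ gives $\langle g,d\rangle\le1/4+\delta<1/2$, so Test accepts.

Halve minimizes $\tilde F$ over an $r/(4M)$-net of $B(c,r)$. This ball contains a minimizer, so (3) gives $F(c^+)-F^*\le r/4+4\delta r\le r/2$. Now apply (2). $\square$

When $X^*$ is not a singleton, $F$ may grow very slowly in some directions. The next lemma supplies a norm adapted to its growth. The determinant-doubling argument is the one used for barycentric spanners [1].

**Lemma 2.** *Let $\mathrm{dist}_{X^*}(c)\le r$ and $\tau_0\ge192Mr$. With at most $Cm$ calls one can compute an invertible matrix $A$ with the following properties. Write $\|u\|_A=\|A^{-1}u\|$, with dual norm $\|\cdot\|_A^*$. For every $\bar x\in X^*\cap B(c,6r)$:*

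*(i) $\eta\|u\|/(3\sqrt n)\le\|u\|_A\le12M\sqrt n\,\|u\|$ for all $u$.*

*(ii) $S_{\tau_0,\eta}(u)\ge\|u\|_A/(4\sqrt n)-1$ for all $u$, and $S_{\tau_0,\eta}(u)\le3\sqrt n\|u\|_A$ if $\|u\|_A\le1/\sqrt n$.*

*(iii) If $\|x-\bar x\|_A\le\tau_0/(2\sqrt n)$ and $v\in\partial F(x)$, then $\|v\|_A^*\le6\sqrt n$.*

*Proof.* Put $S=S_{\tau_0,\eta}$ and $\hat S(u)=\hat\psi_{\tau_0}(u)+\hat\psi_{\tau_0}(-u)+\eta\|u\|$. By (6), $|\hat S-S|\le(1+S)/4$. Thus $\hat S\le2$ implies $S\le3$, and $\hat S>2$ implies $S>7/5$.

Start from $A=I/M$, whose columns satisfy $S\le3$. Evaluate $\hat S(Ak)$ for all $k\in\frac1{3n}\mathbf Z^n$ with $\|k\|_\infty=2$. If some value is at most $2$, choose $j$ with $|k_j|=2$, replace column $j$ by $Ak$, and repeat. Each replacement doubles $|\det A|$. All columns satisfy $S\le3$, so they have norm at most $3/\eta$. The process therefore stops after at most $n\log_2(3M/\eta)$ replacements.

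Since $S$ is convex and even, with $S(0)=0$, we have $S(Ak)\le3\|k\|_1$ whenever $\|k\|_1\le1$. This proves the second part of (ii) and, by homogeneity, the first inequality of (i).

If $\|k'\|_\infty=4$, rounding $k'/2$ gives a tested point $k$ with $\|2k-k'\|_1\le1/3$. Hence $7/5<S(Ak)\le(S(Ak')+1)/2$, and $S(Ak')\ge1$. Convexity along rays now gives the first part of (ii). The bound $S(u)\le3M\|u\|$ gives the second inequality of (i).

Finally, (ii) yields $0\le F(x)-F^*\le3\tau_0$ for $\|x-\bar x\|_A\le\tau_0/\sqrt n$. The subgradient inequality then implies (iii). $\square$

We now fix the parameters. The constants $\rho,K,C_*\ge1$ depend only on $n$ and are determined in Lemmas 3 and 4. Set

$$\theta=\frac1{800\sqrt n},\qquad q=64MC_*\eta\le\frac13,\qquad J=\lceil m^2\rceil,$$

$$\mathcal B=\{2^j\eta:\ j=0,1,\dots,\ \ 2^j\eta\le12M\sqrt n\},\qquad \|u\|_{A,b}=\max\{\|u\|_A,\,b\|u\|\}.$$

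The method runs in blocks. A block that starts with radius $r_0$ uses the levels

$$\tau_1=4000M\sqrt n\,Kr_0,\qquad \tau_0=4\sqrt n\,\rho\,\tau_1,\qquad \tau_2=\eta q^Jr_0.$$

---

**Algorithm 1:** Inexact Tangent Intersection Method

Set $(c,r):=(x^0,1)$. While $r>\varepsilon$, perform the following block:

1. Put $c_0=c$ and $r_j=q^jr$. Compute $A$ by Lemma 2.
2. Evaluate $\hat\psi_{\tau_1}$, centred at $c_0$, on a $\theta$-net of the sphere $\{\|u\|_A=\rho\}$ in the norm $\|\cdot\|_A$. For $u$ on this sphere, let $P(u)$ be the value at a nearest net point.
3. For $j=1,\dots,J$, set $c_j:=\mathrm{Step}(c_{j-1},r_{j-1})$.
4. If Test$(c_J,r_J)$ accepts, the block *succeeds*. Set $(c,r):=(c_J,r_J)$.
5. Otherwise the block *fails*. Run Test$(c_j,r_j)$ for $1\le j<J$, and let $j\le J$ be the first rejected index. Set $(c,r):=(\mathrm{Halve}(c_{j-1},r_{j-1}),\,r_{j-1}/2)$.

Return $c$.

---

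**Algorithm 2:** Step$(c,r)$

For $i=0,1,\dots,n+1$:

1. Let $W_i=\{w:\langle g_j-g_0,w\rangle=0\text{ for }1\le j<i\}$ and $\beta_i=\max\{\|w\|_A:w\in W_i,\ \|w\|\le1\}$.
2. Let $z_i$ minimize $\max_{1\le j<i}|\ell_j(z)-\ell_0(z)|$ over $B(c,4r)$, with $z_0=z_1=c$.
3. If $i=n+1$ or $\beta_i\le2\rho\eta$, return $z_i$.
4. Choose $w_i\in W_i$ with $\|w_i\|_A=\rho$ and $\|w_i\|=\rho/\beta_i$. If $i\ge1$, choose its sign so that $P(w_i)-\langle g_0,w_i\rangle\ge P(-w_i)+\langle g_0,w_i\rangle$.
5. Let $b$ be the largest element of $\mathcal B$ not exceeding $\beta_i$, and let $\tau=Kbr$. Draw $\xi$ uniformly from $\{\|\xi\|_{A,b}\le\theta\}$.
6. Call the oracle at $x_i=z_i+\tau(w_i+\xi)$. Set $g_i=g(x_i)$ and $\ell_i(z)=\tilde F(x_i)+\langle g_i,z-x_i\rangle$.

---

The *deterministic variant* uses $\xi=0$. In either variant, Step makes at most $n+1$ calls. By Lemma 2(i), every call has

$$\beta_i/2<b\le\beta_i,\qquad \|w_i\|_{A,b}=\rho,\qquad \tau_2\le\tau\le\tau_1/2.\tag{8}$$

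By Lemma 1, $\mathrm{dist}_{X^*}(c)\le r$ after every block, and each block at least halves $r$. So Algorithm 1 always stops with a correct answer. It remains to count its calls.

**From now on, $\bar x$ is the projection of the final output onto $X^*$.** Consider the chain of pairs $(c,r)$ that leads to the output, omitting the steps discarded in failed blocks. A step moves $c$ by at most $4r$ and multiplies $r$ by $q\le1/3$. A halving moves $c$ by at most $r$ and halves $r$. Backward induction gives

$$\|c-\bar x\|\le6r\ \text{ along the chain},\qquad \|c-\bar x\|\le4r\ \text{ at every input of Halve}.\tag{9}$$

In particular, Lemma 2 applies to $\bar x$ in every block.

We measure how far $F$ is from a cone through the potential

$$V(\tau)=\sum_{b\in\mathcal B}V_b(\tau),\qquad V_b(\tau)=\ln\int_{\mathbf R^n}e^{-S_{\tau,b}(u)}\,du.$$

Each $V_b$ is nonincreasing. Since $b\|u\|\le S_{\tau,b}(u)\le(2M+b)\|u\|$, we have

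$$\sup V-\inf V\le|\mathcal B|\,n\ln(1+2M/\eta)\le Cm^2.\tag{10}$$

Put $\gamma=\eta/m^3$ in the randomized variant and $\gamma=\eta^{n+1}/m$ in the deterministic one. A block is *calm* if $V(\tau_2)-V(\tau_0)\le\gamma$.

**Lemma 3.** *There are $\rho,C_0\ge1$, depending only on $n$, such that every calm block has the following properties.*

*(i) If $\tau\in[\tau_2,\tau_0]$ and $\|u\|_A=\rho$, then $S_{\tau,\eta}(u)\ge1$.*

*(ii) Let $b\in\mathcal B$ and $\tau_2\le\tau'\le\tau\le\tau_1$. On $Q_b=\{\|u\|_{A,b}\le2\rho\}$, the function $D=\psi_\tau-\psi_{\tau'}\ge0$ has mean at most $C_0\gamma$ and maximum at most $C_0\gamma^{1/(n+1)}$.*

*Proof.* Constants in this proof depend only on $n$. Lemma 2(ii) gives $S_{\tau_0,b}(u)\ge\|u\|_{A,b}/(4\sqrt n)-1$. Integrating, and using calmness with $\gamma\le1$, we get

$$\int e^{-S_{\tau,b}(u)}du\le C\,\mathrm{vol}\{\|u\|_{A,b}\le1\}\qquad\forall\tau\in[\tau_2,\tau_0].\tag{11}$$

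The convex set $\{S_{\tau,\eta}\le1\}$ contains the $A$-ball of radius $1/(3\sqrt n)$, by Lemma 2(ii) and monotonicity. By (11), its volume is at most $C\,\mathrm{vol}\{\|u\|_A\le1\}$. Taking the convex hull of that ball and any point of the set shows that the set lies in an open $A$-ball whose radius $\rho$ depends only on $n$. This proves (i).

For $\tau\le\tau_1$, Lemma 2(iii) shows that $\psi_\tau$ is $6\sqrt n$-Lipschitz in $\|\cdot\|_A$ on $\{\|u\|_A\le2\rho\}$. Thus $S_{\tau,b}\le C$ on $Q_b$. By (11), the probability measure $\mu$ with density proportional to $e^{-S_{\tau,b}}$ has density at least $1/(C\,\mathrm{vol}\,Q_b)$ there. Jensen's inequality gives

$$\gamma\ge V_b(\tau')-V_b(\tau)=\ln\int e^{D(u)+D(-u)}d\mu\ge\int D\,d\mu\ge\frac1{C\,\mathrm{vol}\,Q_b}\int_{Q_b}D(u)\,du.$$

This bounds the mean. Let $d=D(u_0)$ be the maximum on $Q_b$, and put $t=d/(96\sqrt n\rho)\le1$. Since $D$ is $12\sqrt n$-Lipschitz, $D\ge d/2$ on $(1-t)u_0+tQ_b\subset Q_b$. Hence $t^nd/2\le C\gamma$, which bounds the maximum. $\square$

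The point $\bar x$ depends on future random choices, so Markov's inequality cannot be applied directly to $E(x_i;\bar x)$. We instead control all candidates for $\bar x$ at once. Given the past, $x_i$ is uniform on a known convex body $U$, and $F$ is almost surely differentiable at $x_i$. Define

$$Y=\Big\{y\in X^*\cap B(c,4r):\ \frac1{\mathrm{vol}\,U}\int_UE(x;y)\,dx\le2\tau(2\rho/\theta)^nC_0\gamma\Big\}.$$

This set is compact, convex and determined by the past. The call is *unlucky* if $F$ is not differentiable at $x_i$, or if $E(x_i;y)>\eta r/2$ for some $y\in Y$. If $Y$ is nonempty, apply (7) and then Markov's inequality at its centroid. Since $\tau\le Cr$, we obtain, for every call of Step in every block,

$$\Pr(\text{the call is unlucky}\mid\text{past})\le C\gamma/\eta.\tag{12}$$

**Lemma 4.** *There are $K,C_*\ge1$, depending only on $n$, with the following property. Suppose Step$(c,r)$ is executed in a calm block and $\|c-\bar x\|\le4r$. In the randomized variant, suppose also that none of its calls is unlucky. Then its output $z$ satisfies*

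$$F(z)-F^*\le C_*\eta r.$$

*Proof.* We show by induction that every executed call $j$ satisfies

$$|\ell_j(\bar x)-\tilde F(\bar x)|\le\eta r,\qquad\|g_j\|_A^*\le7\sqrt n,\qquad\langle g_j-g_0,w_j\rangle\ge\tfrac18\ \text{ if }j\ge1.\tag{13}$$

Assume (13) for all $j<i$.

*Position of $z_i$.* Put $d=z_i-\bar x$, so that $\|d\|\le8r$. Since $\bar x$ is feasible in line 2, we have $|\langle g_j-g_0,d\rangle|\le4\eta r$ for $1\le j<i$.

The matrix $(\langle g_j-g_0,w_l\rangle)_{1\le j,l<i}$ is triangular. Its diagonal entries are at least $1/8$, and all its entries are at most $14\sqrt n\rho$ in absolute value. Hence some linear combination $d'$ of $w_1,\dots,w_{i-1}$ satisfies $d-d'\in W_i$ and $\|d'\|_A\le C'\eta r$, with $C'$ depending only on $n$.

Lemma 2(i) gives $\|d'\|\le3\sqrt nC'r$, and the definition of $\beta_i$ gives $\|d-d'\|_A\le\beta_i\|d-d'\|$. Therefore

$$\|z_i-\bar x\|_A\le C_1(\eta+\beta_i)r,\tag{14}$$

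where $C_1\ge8$ depends only on $n$. Set $K=3C_1/\theta$ and $C_*=6\sqrt nC_1(1+2\rho)$.

If $i=n+1$, the same triangular matrix shows that $W_i=\{0\}$. So $\beta_i\le2\rho\eta$ whenever Step returns. In that case, (14) and Lemma 2(iii) prove the lemma.

Otherwise, (8) and (14) give $\|z_i-\bar x\|_{A,b}\le3C_1br=\theta\tau$. Writing $x_i=\bar x+\tau u$, we get $\|u-w_i\|_{A,b}\le2\theta$ for every possible $\xi$. In particular, $u\in Q_b$. Let $v\in\partial F(x_i)$ satisfy $\|g_i-v\|\le\delta$.

*First inequality of (13).* In the deterministic variant, (5) and Lemma 3(ii) give

$$E(x_i;\bar x)\le2\tau C_0\gamma^{1/(n+1)}\le\eta r/2.$$

In the randomized variant, $(U-\bar x)/\tau$ is a subset of $Q_b$ of relative volume $(\theta/(2\rho))^n$. By (5) and Lemma 3(ii), $\bar x\in Y$. The call is not unlucky, so again $E(x_i;\bar x)\le\eta r/2$. Since $\|x_i-\bar x\|\le2K\rho r$, condition (3) yields

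$$|\ell_i(\bar x)-\tilde F(\bar x)|\le\eta r/2+4K\rho\delta r\le\eta r.$$

*Second inequality.* Lemma 2 gives $\|g_i\|_A^*\le6\sqrt n+3\sqrt n\,\delta/\eta\le7\sqrt n$.

*Third inequality.* Let $i\ge1$, and put $a_\pm=\psi_\tau(\pm w_i)\mp\langle g_0,w_i\rangle$. Since $\eta\|w_i\|\le1/2$, Lemma 3(i) gives $a_++a_-\ge1/2$. By (6), Lemma 2 and Lemma 3(ii),

$$|P(\pm w_i)-\psi_\tau(\pm w_i)|\le\frac{24Mr_0}{\tau_1}+\frac{3\sqrt n\rho\delta}{\eta}+6\sqrt n\theta+C_0\gamma^{1/(n+1)}\le\frac1{32}.$$

The sign rule then gives $a_+\ge a_--1/16$, so $a_+\ge7/32$. Convexity gives $\langle v,u\rangle\ge\psi_\tau(u)$. Replacing $u$ by $w_i$ changes each side by at most $12\sqrt n\theta$. Hence

$$\langle g_i-g_0,w_i\rangle\ge\frac7{32}-24\sqrt n\theta-\frac{\delta}{2\eta}\ge\frac18.$$

This completes the induction. $\square$

**Theorem 5.** *Let $\omega$ be sufficiently small and choose $\eta=\omega L^{12}$. Algorithm 1 always returns a point within distance $\varepsilon$ of $X^*$. Its number of calls is at most*

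$$\big(1+CL^{-1/2}\big)\frac{(n+1)\Lambda}{L},\tag{15}$$

*both in expectation and with probability at least $1-CL^{-1/2}$. The deterministic variant always satisfies (15), provided $\omega$ is replaced throughout by $\delta+\Lambda^{-1/(n+1)}$.*

*Proof.* We have $\delta/\eta\le L^{-12}$ and $m=L-12\ln L$, so the standing assumptions hold.

*Successful blocks.* There are at most $B_s=1+\Lambda/(J\ln(1/q))$ of them, and each costs at most $(n+1)J+Cm$ calls. Since $\ln(1/q)\ge m-C$, their total cost is at most

$$\frac{(n+1)\Lambda}{m}+\frac{C\Lambda}{m^2}+Cm^2.\tag{16}$$

As $\Lambda\ge e^L$, this is bounded by (15).

*Blocks that are not calm.* The starting radius at least halves from one block to the next, while $\ln(\tau_0/\tau_2)\le CJm$. So any level $\tau$ belongs to at most $CJm$ of the intervals $[\tau_2,\tau_0]$. By (10) and monotonicity of $V$, at most $CJm^3/\gamma\le Cm^5/\gamma$ blocks are not calm. Every block costs at most $CJ$ calls, so these blocks cost at most $Cm^7/\gamma$.

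This bound equals $Cm^{10}/\eta$ in the randomized variant and $Cm^8/\eta^{n+1}$ in the deterministic one. In both cases it is at most $C\Lambda/L^2$.

*Calm blocks that fail.* Let $j$ be the first rejected index of such a block. By (9), $\|c_{j-1}-\bar x\|\le4r_{j-1}$. Unless step $j$ contains an unlucky call, Lemma 4 gives

$$F(c_j)-F^*\le C_*\eta r_{j-1}=\frac{r_j}{64M},$$

contradicting Lemma 1(i). The deterministic variant therefore has no such blocks, which proves the claim for it.

For the randomized variant, let $B$ be the total number of blocks and $B_u$ the number that contain an unlucky call. By (12), each block contains such a call with conditional probability at most $CJ\gamma/\eta\le C/m$. Since $B$ is bounded, $\mathbf EB_u\le(C/m)\mathbf EB$. We also have $B\le B_s+Cm^5/\gamma+B_u$. For large $m$, these inequalities imply

$$J\,\mathbf EB_u\le\frac{CJ}m\Big(B_s+\frac{m^5}\gamma\Big)\le\frac{C\Lambda}{L^2}.$$

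Thus the failed blocks have expected total cost at most $C\Lambda/L^2$. By Markov's inequality, their cost exceeds $\Lambda/L^{3/2}$ with probability at most $CL^{-1/2}$. Adding (16) completes the proof. $\square$

**Remark 6.** *Function values are essential. On the translates of a fixed polyhedral norm, an exact subgradient oracle may answer from a fixed finite set. For each random seed, a method that sees only these answers has at most $C^T$ possible outputs after $T$ calls. A volume comparison then shows that it needs $\Omega(\Lambda)$ calls.*

## 3. Lower Complexity Bound

We return to the original constant $M>1$ and take $h=0$. The hard functions are maxima of nested polyhedral cones. Each cone hides the later ones until its own apex has been nearly located, and this usually takes $n+1$ calls.

**Theorem 7.** *There is a constant $C$ such that, for sufficiently small $\omega$, every randomized method making at most*

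$$T\le\big(1-CL^{-1/2}\big)\frac{(n+1)\Lambda}{L}$$

*calls has success probability at most $1/4$ on some instance. This instance is polyhedral and has a unique minimizer. Its oracle returns exact subgradients, and values with error at most $\delta\,\mathrm{dist}_{X^*}(x)$.*

*Proof.* *The instances.* Put $\mu=\sqrt M$. Choose a finite set $G$ of vectors of norm $M$ such that $\varphi(x)=\max_{a\in G}\langle a,x\rangle\ge\mu\|x\|$ for all $x$. In this proof, set

$$\kappa=e^{-\sqrt L},\qquad q=\frac{1-1/\mu}{24M}\,\kappa\omega,\qquad J=\Big\lfloor\frac{\Lambda}{\ln(1/q)}\Big\rfloor,\qquad r_j=\frac{q^{j-1}}2 .$$

Let $\lambda=(1-1/\mu)/\Lambda$ if $\delta\le1/\Lambda$, and $\lambda=0$ otherwise. The slopes $s_j=1-j\lambda$ lie in $[1/\mu,1]$ for $j\le J$.

Draw independent $\xi_j$, uniform on $B(0,1)$, and $\zeta_j$, uniform on $[0,1]$. Starting from $p_0=0$, define

$$p_j=(y_j,v_j)=p_{j-1}+r_j(\xi_j,\,M+\zeta_j),$$

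$$\varphi_j(x)=v_j+s_j\varphi(x-y_j),\qquad F=\max_{1\le j\le J}\varphi_j .$$

The function $F$ is convex and $M$-Lipschitz, and $\|y_J\|\le1$. Since $v_J-v_j\ge M\|y_J-y_j\|$, we have $F(y_J)=v_J$. Also $F(x)\ge\varphi_J(x)\ge v_J+\|x-y_J\|$. Thus (2) holds with $X^*=\{y_J\}$. Using $\sum_{l>j}r_l\le2qr_j$, we further get

$$\varphi_l(x)-\varphi_j(x)\le6Mqr_j-\lambda\|x-y_j\|\qquad(l>j).\tag{17}$$

*The oracle.* Let the depth $d(x)$ be the first $j\in\{1,\dots,J\}$ with $\|x-y_j\|>\kappa r_j$, or $J+1$ if there is none. The returned value is

$$\tilde F(x)=\max_{1\le j\le\min\{d(x),J\}}\varphi_j(x).$$

If $\lambda>0$, then $6Mq\le\lambda\kappa$, and (17) gives $\tilde F=F$. The oracle returns a subgradient $s_ja$ of $\varphi_j$, with $a\in G$, where $j$ is the first index attaining this maximum.

If $\lambda=0$, the oracle returns an element of $G\cap\partial F(x)$. Here $\tilde F(x)=F(x)$ when $d(x)\ge J$. When $d=d(x)<J$, we have $\|x-y_J\|\ge\kappa r_d/2$, and therefore

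$$0\le F(x)-\tilde F(x)\le6Mqr_d\le\delta\kappa r_d/2\le\delta\|x-y_J\|.$$

So (3) holds in both cases.

*Types of runs.* By averaging over the random seed, it suffices to bound the success probability of a deterministic method on this random instance. We regard its rules as measurable maps defined on all answer sequences. Denote its queries by $x_1,\dots,x_T$ and its output by $x_{T+1}$. Put $D_t=\max_{s\le t}d(x_s)$.

Since $\varepsilon\le q^J\le\kappa r_J/2$, a successful output is within $\varepsilon+2qr_j\le\kappa r_j$ of every $y_j$. It therefore has depth $J+1$. In a successful run, let $t^*$ be the first time with $D_{t^*}=J+1$. The *type* of the run records, for each $t<t^*$:

- the number $D_t$;
- a vector $a_t\in G$ attaining the maximum that defines $\varphi(x_t-y_{D_t})$;
- the element of $G$ that appears in the returned subgradient.

As $D_t$ is nondecreasing, there are at most $2^{T+J}|G|^{2T}$ types.

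Fix a type. The answer at time $t<t^*$ can be computed from $x_t$, from $p_1,\dots,p_{D_t-1}$, and from the single number

$$\chi_t=v_{D_t}-s_{D_t}\langle a_t,y_{D_t}\rangle.$$

Indeed, these data determine $d(x_t)$, because $d(x_t)\le D_t$, and they determine $\varphi_j(x_t)$ for all $j\le D_t$. Applying this computation to an arbitrary realization of $p_1,\dots,p_J$ defines simulated points $x_1',\dots,x'_{t^*}$. They equal the true points whenever the run has the fixed type.

*Probability of a type.* For $j\le J$, let $t_j$ be the first time with $D_{t_j}>j$. If the run has the fixed type, then all the events

$$\mathcal E_j=\{\|x'_{t_j}-y_j\|\le\kappa r_j\}$$

occur. The point $x'_{t_j}$ depends only on $p_1,\dots,p_{j-1}$ and on the numbers $\chi_t$ with $D_t=j$. In particular, $\mathcal E_j$ is determined by $p_1,\dots,p_j$.

Call $j$ *short* if $D_t=j$ for at most $n$ times $t$. For short $j$, the corresponding $\chi_t$ are at most $n$ linear forms in $p_j\in\mathbf R^{n+1}$. They have a common null vector $(w,\alpha)$, which by their form can be chosen with $\|w\|=1$ and $|\alpha|\le M$.

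Condition on $p_1,\dots,p_{j-1}$, and let $(\xi_j,\zeta_j)$ move along a line parallel to $(w,\alpha)$. Then $x'_{t_j}$ stays fixed while $y_j$ moves with velocity $r_jw$. So $\mathcal E_j$ meets this line in a set of length at most $2\kappa\sqrt{1+M^2}$. Fubini's theorem gives

$$\Pr(\mathcal E_j\mid p_1,\dots,p_{j-1})\le C\kappa .$$

Hence a type with $k$ short indices has probability at most $(C\kappa)^k$.

*Conclusion.* Suppose $T\le(1-\nu)(n+1)J$ with $0<\nu<1$. Then every type has at least $\nu J$ short indices. The success probability is at most

$$2^{T+J}|G|^{2T}(C\kappa)^{\nu J}\le\big(C_2e^{-\nu\sqrt L}\big)^J,$$

where $C_2\ge1$ depends only on $n$ and $M$. For $\nu=\ln(4C_2)/\sqrt L$, this equals $4^{-J}$. Finally, $\ln(1/q)\le L+\sqrt L+C$ and $\Lambda\ge e^L$ give $J\ge(1-CL^{-1/2})\Lambda/L\ge1$. $\square$

Combining Theorems 5 and 7 and undoing the normalization gives the announced result.

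**Corollary 8.** *For every fixed $n\ge1$ and $M>\sigma_F$, formula (4) holds. It also holds for the subclass with $h=0$ and a unique minimizer. In particular:*

*(i) If $\delta\le\sigma_F/\ln(R/\varepsilon)$, which includes the exact oracle, then as $\varepsilon\to0$,*

$$T^*(\varepsilon,\delta)\sim(n+1)\frac{\ln(R/\varepsilon)}{\ln\ln(R/\varepsilon)}.$$

*For $\delta=0$, the minimax distance after $T$ calls is therefore $R\,T^{-(1+o(1))T/(n+1)}$.*

*(ii) For a small persistent noise level $\delta>0$, the optimal convergence is linear. Its ratio per call is $(\delta/\sigma_F)^{(1+o(1))/(n+1)}$, where $o(1)\to0$ as $\delta/\sigma_F\to0$. This ratio is attained by a deterministic method.*

Once the kink is hidden in the oracle, no number of calls depending only on $n,M,\sigma_F,R$ guarantees an exact solution. What remains of finite termination is factorial convergence, which persists while the relative noise is below about $1/T$.

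These statements are asymptotic. The constants in the lower-order terms grow very quickly with $n$, and we do not claim that Algorithm 1 is practical. For deterministic methods with an exact oracle, we obtain the order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, but locate the leading constant only between $n+1$ and $(n+1)^2$. Determining that constant remains open, as does making the lower-order terms polynomial in $n$.
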